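# Sparse Combinatorial Autoencoders with Relative-Error Sparsity Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparsity term of a sparse combinatorial autoencoder (SCA) averages a polynomial penalty over exponentially many product neurons. On $m$ training examples, Narayan and Abbeel compute its degree-$d$ part exactly from $m^d$ lists of examples, or to additive error from a random sample of lists. We give an algorithm that attains *relative* error $\epsilon$ for nonnegative activations using $O(m^{\gamma_d}\epsilon^{-2})$ steps, each no more expensive than processing one list, where
$$\gamma_d=\frac1d\left\lfloor\frac{(d+1)^2}{4}\right\rfloor=\frac d4+O(1).$$
The same sample estimates the whole gradient. Apart from one pass over the data, $m$ can be replaced by an effective number of examples, and the earlier additive guarantee is a special case. The best exponent we can derive from previous work is $\lceil d/2\rceil$, which exceeds $\gamma_d$ for every $d\ge3$. We also prove an unconditional lower bound of $\Omega(m^{\gamma_d})$ for algorithms that access the network by summing, sampling and evaluating products of activations. In that model, the complexity at constant accuracy is therefore determined up to a constant factor for every degree $d\ge2$.

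## 1 Introduction

Narayan and Abbeel [1] introduced the SCA to warm-start large sparse autoencoders. An SCA with $n$ hidden neurons regularizes $\binom n\kappa$ auxiliary neurons, each a product of $\kappa$ hidden ones. Training depends on evaluating this regularizer without enumerating the auxiliary layer.

Theorem 1 of [1] expands the degree-$d$ part of the regularizer into $m^d$ elementary symmetric sums, one for each list of $d$ examples. Theorem 2 of [1] samples these lists uniformly and applies Hoeffding's inequality. The resulting error is measured against $M^{\kappa d}$, where $M$ is the largest activation. When activations are sparse, the regularizer can be exponentially smaller than this scale, so a relative guarantee is needed.

The underlying problem is to approximate the $d$th power sum of a mixture of $m$ product functions, whose exact expansion also appears in [2]. Importance sampling of lists, in the style of Karp, Luby and Madras [3], gives relative error with $O(m^{d-1})$ samples. For $d=2$ the problem is a kernel matrix sum, and $O(m)$ sampled entries suffice; see Backurs, Indyk, Musco and Wagner [4, Claim 1] for the case of unit diagonal. Applying the quadratic estimator to products of $\lfloor d/2\rfloor$ examples, with one more example fixed when $d$ is odd, takes $O(m^{\lceil d/2\rceil})$ steps. This is the best bound we can extract from earlier work.

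Two recent papers treat neighboring problems. Bhattacharyya, Cormode, Fu and Meel [5] approximate $\ell_1$ distances between mixtures of product distributions by Lewis-weight sampling. The $\ell_d$ version of that sampling retains about $m^{d/2}$ points [6]. Bal, Chakraborty, Ghosh and Kundu [7] subsample implicitly given sets to estimate frequency moments of order below one.

**Contributions.** We reduce the exponent to $\gamma_d$ (Theorem 1) and show that it is optimal for black-box algorithms (Theorem 2). The improvement over known exponents concerns $d\ge3$; see Table 1. Our results are theoretical, and we have not optimized the constants that depend on $d$.

| Method | $d=2$ | $3$ | $4$ | $5$ | $6$ | $10$ | general |
|---|---|---|---|---|---|---|---|
| Exact expansion [1] | 2 | 3 | 4 | 5 | 6 | 10 | $d$ |
| Importance sampling of lists | 1 | 2 | 3 | 4 | 5 | 9 | $d-1$ |
| Kernel sum [4] on half-lists | 1 | 2 | 2 | 3 | 3 | 5 | $\lceil d/2\rceil$ |
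| **Theorems 1 and 2** | 1 | **4/3** | **3/2** | **9/5** | **2** | **3** | $\gamma_d$ |

**Table 1:** Exponent of $m$ for constant relative error.

The algorithm draws auxiliary neurons from short lists of examples, with a list length that depends on how strongly the dataset has been subsampled. It uses several familiar tools: subsampling at geometric rates, as in Indyk and Woodruff [8]; Poisson thinning [9]; the weighting of several proposals by their total density [10]; and Maurey's empirical method [11].

## 2 Sparse Combinatorial Autoencoders

Let $x^{(1)},\dots,x^{(m)}\in\mathbb R^\ell$ be the examples, with a constant coordinate appended for the bias. Let $V$ be the $n\times\ell$ encoder matrix and $g$ the activation function. Write $z_{ip}=g(V_px^{(i)})$ and $z'_{ip}=g'(V_px^{(i)})$.

The auxiliary layer $o_c$ consists of the $\kappa$-subsets of $[n]$, which we simply call neurons. For a function $u$ on $o_c$, put $\int u=|o_c|^{-1}\sum_hu(h)$ and $\|u\|_d=(\int|u|^d)^{1/d}$. The sparsity term is
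$$S_{SCA}=\sum_{d=1}^D\alpha_dF_d,\qquad F_d=\frac1{|o_c|}\sum_{h\in o_c}\Big(\frac1m\sum_{i=1}^m\prod_{p\in h}z_{ip}\Big)^d .$$
We fix $d\ge2$ and write
$$\gamma=\gamma_d=\max_{r\in\{0,\dots,d-1\}}\frac{(r+1)(d-r)}d. \tag{1}$$
All implicit constants depend only on $d$. Real arithmetic, powers, logarithms and uniform random numbers have unit cost.

**Envelopes.** An *envelope* consists of numbers $\bar z_{ip}\ge0$ and $\Lambda>0$ with
$$|z_{ip}|\le\bar z_{ip},\qquad |z'_{ip}|\le\Lambda\bar z_{ip}.$$
The second condition is needed only for the gradient. The two activations used in [1], the sigmoid and the soft-rectifier, satisfy $|g'|\le g$. For them we may take $\bar z=z$ and $\Lambda=1$.

Define
$$w_i(h)=\prod_{p\in h}\bar z_{ip},\qquad \bar F_d=\int\Big(\frac1m\sum_iw_i\Big)^d,\qquad A=\frac1m\sum_i\|w_i\|_d .$$
If $A=0$, then $F_d$ and its gradient vanish, so assume $A>0$. Let $\pi_i=\|w_i\|_d/(mA)$ and $u_i=w_i/\|w_i\|_d$, with $u_i=0$ when $\pi_i=0$. Set
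$$v=\sum_i\pi_iu_i,\qquad \Phi=\int v^d=\bar F_d/A^d,\qquad R=\Phi^{-1/(d-1)}.$$

We call $R$ the *effective number of examples*. The triangle inequality gives $\Phi\le1$, and nonnegativity gives $\Phi\ge\sum_i\pi_i^d\ge m^{1-d}$. Hence
$$1\le R\le m.$$
Duplicating the dataset leaves $R$ unchanged.

**Primitives.** For $\mathbf a\in\mathbb R_{\ge0}^m$ with at most $d$ nonzero entries, let $w^{\mathbf a}=\prod_{i:a_i>0}w_i^{a_i}$. We use three operations:

- $\mathrm{Sum}(\mathbf a)$ returns $\int w^{\mathbf a}$.
- $\mathrm{Draw}(\mathbf a)$ returns a neuron $h$ with probability proportional to $w^{\mathbf a}(h)$, or reports that $w^{\mathbf a}=0$.
- $\mathrm{Eval}(i,h)$ returns $w_i(h)$.

Each takes $O(n\kappa)$ time by a standard recurrence (cf. [1, 12]). Put $\rho_p=\prod_{i:a_i>0}\bar z_{ip}^{a_i}$ and
$$e_{p,j}=e_{p-1,j}+\rho_pe_{p-1,j-1},\qquad e_{p,0}=1,\qquad e_{0,j}=0\quad(j>0).$$
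Sum returns $e_{n,\kappa}/|o_c|$. Draw walks backwards from $(n,\kappa)$. At state $(p,j)$ with $j>0$, it includes $p$ and decrements $j$ with probability $\rho_pe_{p-1,j-1}/e_{p,j}$, and then decrements $p$.

The *cost* of a procedure is its number of primitive calls plus its number of other elementary operations. We sample from explicit tables by the alias method, which has linear setup cost and constant cost per sample. Computing $A$ and $\pi$ costs $O(m)$.

## 3 SCA Parameter Learning

Let $B_2=\max_i\|x^{(i)}\|_2$ and $B_\infty=\max_i\|x^{(i)}\|_\infty$.

**Theorem 1.** *Fix $d\ge2$. There is a randomized algorithm that, given an envelope and $\epsilon,\delta\in(0,1/2]$, returns $\hat F$ and $\hat G$ such that, with probability at least $1-\delta$,*
$$|\hat F-F_d|\le\epsilon\bar F_d,\qquad \|\hat G-\nabla_VF_d\|_{\mathrm F}\le\epsilon\sqrt\kappa\,\Lambda B_2\bar F_d .$$
*Any fixed entry of $\hat G$ has error at most $\epsilon\Lambda B_\infty\bar F_d$ with probability at least $1-\delta$. The algorithm does not need to know $R$. It makes an expected*
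$$O\big(m+R^{\gamma_d}\epsilon^{-2}\log(1/\delta)\big)$$
*primitive calls and runs in expected time*
$$O\big(mn(\ell+\kappa)+n\kappa R^{\gamma_d}\epsilon^{-2}\log(1/\delta)\big).$$

The proof is in Section 4. Two choices of envelope explain its relation to [1].

First, suppose $|z_{ip}|\le M$ and $|g'|\le K$. The constant envelope $\bar z_{ip}=M$, $\Lambda=K/M$ has $R=1$ and $\bar F_d=M^{\kappa d}$. For fixed degree, this recovers the Hoeffding-type sample bound of [1, Theorem 2].

Second, for sigmoid or soft-rectifier activations, take $\bar z=z$. Then $\bar F_d=F_d$ and the error is relative. To certify the same error, the Hoeffding argument requires on the order of
$$(M^{\kappa d}/F_d)^2\epsilon^{-2}\log(1/\delta)\ \ge\ R^{2(d-1)}\epsilon^{-2}\log(1/\delta)$$
lists, where the inequality uses $A\le M^\kappa$. Theorem 1 removes the dependence on $M^{\kappa d}$ and lowers the exponent of $R$ from $2(d-1)$ to $\gamma_d$.

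For the full penalty of fixed degree $D$, compute the linear term and its gradient exactly from the recurrence, and apply Theorem 1 to the other terms with failure probability $\delta/D$. By (1), $\gamma_d$ is nondecreasing in $d$. This gives error $\epsilon\sum_d|\alpha_d|\bar F_d$ in expected time
$$O_D\big(mn\ell+n\kappa m^{\gamma_D}\epsilon^{-2}\log(1/\delta)\big),$$
with the corresponding gradient guarantee. If the coefficients have mixed signs, the guarantee is relative to the individual terms, not to their possibly cancelling sum.

**Motivation.** The following informal calculation is not used in the proof. Suppose activations are binary, and consider neurons that fire on about $t$ examples. A random subset of order $m/t$ examples still detects such a neuron. Tabulating all lists of length $r$ in that subset costs $(m/t)^r$.

Drawing from these lists favors the neuron by a factor $t^r$, whereas $F_d$ favors it by $t^d$. We compensate with $t^{d-r}$ draws, each checked at cost $m/t$. Choosing $r$ so that $m^{r-1}\le t^d\le m^r$ keeps both costs at most $m^{\gamma_d}$.

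## 4 Multilevel Sampling

Throughout this section, $k=d\,2^J$ for an integer $J\ge0$, and $\mathcal T=\{1,2,4,\dots,2^J\}$. Given a uniformly random ordering of $[k]$, let $P_t$ be its first $k/t$ elements, for $t\in\mathcal T$. Each $P_t$ has at least $d$ elements.

### 4.1 Order Statistics of Nested Subsets

With real activations, a neuron has no single firing count. The next lemma shows that one order statistic per level suffices to account for its total activation.

**Lemma 1.** *Let $a_1,\dots,a_k\ge0$ be not all zero. Let $y_t$ be $t$ times the $d$th largest of $(a_j)_{j\in P_t}$, and let $Y=\max_ja_j+\sum_{t\in\mathcal T}y_t$. Then*
$$\mathbb E\Big[\Big(\sum_ja_j\Big/Y\Big)^d\Big]=O(1).$$

*Proof.* Relabel so that $a_1\ge\dots\ge a_k$. Let $s$ range over the powers of two in $[1,k]$. Then $\Sigma:=\sum_ssa_s\ge\sum_ja_j$.

For $s\ge d$, let $t(s)$ be the largest $t\in\mathcal T$ with $t\le s$ and $|P_t\cap[s]|\ge d$. The value $t=1$ always qualifies. Put $\xi_s=s/t(s)$, and put $\xi_s=1$ for $s<d$. For $s\ge d$ we have $y_{t(s)}\ge t(s)a_s$, and hence $sa_s\xi_s^{-2}\le y_{t(s)}t(s)/s$. Therefore
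$$\sum_ssa_s\xi_s^{-2}\le2da_1+\sum_ty_t\sum_{s\ge t}\frac ts\le2dY.$$
The weights $\omega_s=sa_s/\Sigma$ are deterministic and sum to one. By convexity,
$$\Big(\frac{\Sigma}{2dY}\Big)^d\le\Big(\sum_s\omega_s\xi_s^{-2}\Big)^{-d}\le\sum_s\omega_s\xi_s^{2d}.$$

It remains to bound $\mathbb E\xi_s^{2d}$. Let $x$ be a power of two with $2d\le x\le s$. Then $s/x\in\mathcal T$, and $\xi_s>x$ implies $|P_{s/x}\cap[s]|<d\le x/2$. This intersection size is hypergeometric with mean $x$. The Chernoff bound, which holds for sampling without replacement [13], gives $\Pr[\xi_s>x]\le e^{-x/8}$. For $x>s$ the probability is zero. Summing over powers of two gives $\mathbb E\xi_s^{2d}=O(1)$, uniformly in $s$. ∎

### 4.2 Sampling Neurons

A *Poisson sample of intensity $\eta$* contains each $h\in o_c$ an independent $\mathrm{Poisson}(\eta(h)/|o_c|)$ number of times. It can be generated by taking $\mathrm{Poisson}(\int\eta)$ independent draws proportional to $\eta$. We use three standard facts:

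- Intensities add under independent unions.
- Keeping each point independently with probability $p(h)$ gives intensity $p\eta$.
- The sum of a function $\chi$ over the sample has mean $\int\eta\chi$ and variance $\int\eta\chi^2$.

**Lemma 2.** *Let $d\ge3$. Let $f_1,\dots,f_k$ be chosen among the nonzero $u_i$, with repetitions allowed. Put $c=\sum_jf_j$ and $Q=\int c^d$. At expected cost $O(k^{\gamma-1}Q)$, one can generate a multiset $\Pi$ of neurons with $c(h)>0$, their values $f_j(h)$, and weights $W_h\ge0$ such that*
$$\mathbb E\sum_{h\in\Pi}W_h\chi(h)=\int c^d\chi\quad\text{for every }\chi,\qquad \mathbb E\Big(\sum_{h\in\Pi}W_h\Big)^2=O(Q^2).$$

*Proof.* Since $\|f_j\|_d=1$, we have $Q\ge k$. Draw the sets $P_t$, and let $y_t(h)$ be $t$ times the $d$th largest of $(f_j(h))_{j\in P_t}$. For $1\le r\le d$, define
$$H_{t,r}=t^d\sum_{U\subseteq P_t,\ |U|=r}\ \prod_{j\in U}f_j^{d/r}.$$
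Pointwise on $o_c$,
$$y_t^d\le H_{t,r},\qquad \mathbb EH_{t,r}\le t^{d-r}\Big(\sum_jf_j^{d/r}\Big)^r\le t^{d-r}c^d. \tag{2}$$
The first inequality follows by retaining the term formed by the $r$ largest values. The others use $\Pr[U\subseteq P_t]\le t^{-r}$ and $d/r\ge1$. Taking $r=d$ also gives $\mathbb Ey_t^d\le c^d$.

Let $r(t)$ be the least positive integer with $t^d\le k^{r(t)}$, and set
$$\beta_t=\big(k^{r(t)/d}/t\big)^{1/2}.$$
Then $r(t)\le d$ and $k^{(r(t)-1)/d}\le t\le k^{r(t)/d}$, so $1\le\beta_t\le k^{1/(2d)}$. Among levels with the same $r(t)$, the $\beta_t$ form a geometric progression of ratio $\sqrt2$. Consequently
$$\sum_t\beta_t^{-1}\le\sum_t\beta_t^{-1/(d-1)}=O(1),\qquad \sum_t\beta_t=O(k^{1/(2d)})=O(k^{\gamma-1}). \tag{3}$$
The last step uses $\gamma\ge4/3$.

*Construction.* Let $\Pi$ be the union of the following samples, generated independently given the ordering.

1. Take a Poisson sample of intensity $k^{-1}\sum_jf_j^d$. Its total intensity is one, and each point is obtained from a uniform $j$ and one Draw.
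2. For each $t\in\mathcal T$, put $r=r(t)$. Use Sum to tabulate $\int\prod_{j\in U}f_j^{d/r}$ for all $r$-subsets $U$ of $P_t$. With this table and Draw, generate a Poisson sample of *candidates* with intensity $\beta_tH_{t,r}/k$. Keep a candidate $h$ with probability $y_t(h)^d/H_{t,r}(h)$, which is at most one by (2).

Given the ordering, $\Pi$ is a Poisson sample of intensity
$$\lambda=\frac1k\Big(\sum_jf_j^d+\sum_t\beta_ty_t^d\Big).$$
This is positive exactly where $c$ is positive. Set $W_h=c(h)^d/\lambda(h)$.

*Moments.* The identity for the mean holds for every ordering. Given the ordering, the total weight has mean $Q$ and variance $\int c^{2d}/\lambda$, where we omit neurons with $c=0$. Let $Y=\max_jf_j+\sum_ty_t$. Hölder's inequality and (3) give
$$Y^d\le k\lambda\Big(1+\sum_t\beta_t^{-1/(d-1)}\Big)^{d-1}=O(k\lambda).$$
Applying Lemma 1 at each neuron,
$$\mathbb E\int\frac{c^{2d}}\lambda=O\Big(k\int c^d\,\mathbb E(c/Y)^d\Big)=O(kQ)=O(Q^2).$$

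*Cost of the tables.* The table at level $t$ costs $O((k/t)^{r(t)})$. The levels with $r(t)=r$ satisfy $t\ge k^{(r-1)/d}$, so together they cost $O(k^{r(d-r+1)/d})$. By (1) and $Q\ge k$, the total is $O(k^\gamma)=O(k^{\gamma-1}Q)$.

*Cost of the candidates.* Testing a candidate at level $t$ costs $O(k/t)$. Indeed, it requires $k/t$ evaluations, their $d$th largest value, and one elementary symmetric polynomial of degree $r=r(t)\le d$. By (2), the expected number of candidates is at most $\beta_tt^{d-r}Q/k$. The expected cost of the level is therefore $O(\beta_tt^{d-r-1}Q)$.

If $r\le d-2$, substitute $t=k^{r/d}\beta_t^{-2}$ and use $r(d-r-1)=(r+1)(d-r)-d$ to obtain
$$\beta_tt^{d-r-1}\le k^{r(d-r-1)/d}\beta_t^{-1}\le k^{\gamma-1}\beta_t^{-1}.$$
If $r\ge d-1$, then $\beta_tt^{d-r-1}\le\beta_t$. In both cases, (3) bounds the cost summed over levels by $O(k^{\gamma-1}Q)$.

*Cost of the weights.* Since $\sum_tk/t\le2k$, computing all $f_j(h)$ and $\lambda(h)$ costs $O(k)$ per retained neuron. Moreover,
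$$\mathbb E|\Pi|=\mathbb E\int\lambda\le1+\frac Qk\sum_t\beta_t .$$
By (3), this part also costs $O(k^{\gamma-1}Q)$ in expectation. ∎

### 4.3 Sampling Examples

We apply Lemma 2 to $k$ random examples. This is what replaces $m$ by $R$. The first half of the next proof is a form of Rosenthal's inequality.

**Lemma 3.** *Let $I_1,\dots,I_k$ be independent with law $\pi$. Put $f_j=u_{I_j}$, $c=\sum_jf_j$ and $Q=\int c^d$. Then $\mathbb EQ^2=O((k^d\Phi+k)^2)$.*

*Proof.* Let $c_j=c-f_j$. Fix a neuron and write $\mu=\mathbb Ec^d$. We have $c^{d-1}\le2^{d-2}(f_j^{d-1}+c_j^{d-1})$, and $f_j$ is independent of $c_j$. Hence
$$\mu=\sum_j\mathbb E[f_jc^{d-1}]\le2^{d-2}k\big(\mathbb Ef_1^d+v\mu^{1-1/d}\big).$$
One of the two terms on the right is at least $\mu/2$, so $\mu\le2^{d-1}k\,\mathbb Ef_1^d+(2^{d-1}kv)^d$. Averaging over neurons gives $\mathbb EQ=O(k+k^d\Phi)$.

Let $Q_j=\int c_j^d$, which does not depend on $I_j$. The Efron–Stein inequality [14] gives $\operatorname{Var}Q\le\sum_j\mathbb E(Q-Q_j)^2$. Now
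$$0\le Q-Q_j\le d\int f_jc^{d-1}.$$
These upper bounds sum to $dQ$, and each is at most $dQ^{1-1/d}$ by Hölder's inequality. Thus
$$\mathbb EQ^2\le(\mathbb EQ)^2+d^2\,\mathbb EQ^{2-1/d}\le(\mathbb EQ)^2+d^2(\mathbb EQ^2)^{1-1/(2d)}.$$
It follows that $\mathbb EQ^2\le\max\{2(\mathbb EQ)^2,(2d^2)^{2d}\}$. ∎

To handle the objective and gradient together, define a measure on pairs $(L,h)\in[m]^d\times o_c$ by
$$\mathcal M(L,h)=\frac1{|o_c|}\prod_{\nu=1}^d\pi_{L_\nu}u_{L_\nu}(h).$$
Its total mass is $\Phi$. Write $\mathcal M[\psi]=\sum_{L,h}\mathcal M(L,h)\psi(L,h)$.

**Lemma 4.** *For every $d\ge2$, there is a procedure $\mathrm{Run}(k)$ that lists the atoms of a random nonnegative measure $\hat{\mathcal M}$ with $\mathbb E\hat{\mathcal M}=\mathcal M$. Its total mass $T$ and its cost satisfy*
$$\mathbb ET^2=O\big((\Phi+k^{1-d})^2\big),\qquad \mathbb E[\mathrm{cost}]=O\big(k^\gamma(1+k^{d-1}\Phi)\big).$$

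*Proof.* For $d=2$, we use a weighted version of the entry sampling in [4]. Draw $k$ independent pairs $(i,i')$ from $\pi\times\pi$. Give each pair weight $k^{-1}\int u_iu_{i'}\le1/k$. If the weight is positive, attach a neuron drawn proportionally to $u_iu_{i'}$. The resulting measure is unbiased, costs $O(k)$, and has $\operatorname{Var}T\le\Phi/k$.

For $d\ge3$, draw $f_1,\dots,f_k$ as in Lemma 3 and apply Lemma 2. Split $[k]$ into fixed groups $G_1,\dots,G_d$ of equal size, and let $v_\nu=(d/k)\sum_{j\in G_\nu}f_j$. Give each $h\in\Pi$ the weight
$$W_h\,\frac{\prod_\nu v_\nu(h)}{c(h)^d}\le k^{-d}W_h. \tag{4}$$
The inequality is the arithmetic–geometric mean inequality. If the weight is positive, choose $j_\nu\in G_\nu$ independently, with probabilities proportional to $f_j(h)$. Place the weight at $(L,h)$, where $L_\nu=I_{j_\nu}$. This takes $O(k)$ operations per neuron, the same order as computing its values $f_j(h)$.

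Given $I_1,\dots,I_k$, the expected mass at $(L,h)$ is
$$\frac1{|o_c|}\prod_{\nu=1}^d\Big(\frac dk\sum_{j\in G_\nu}\mathbf 1[I_j=L_\nu]\,u_{L_\nu}(h)\Big).$$
The groups are independent, so this has expectation $\mathcal M(L,h)$. By (4) and Lemma 2, $\mathbb ET^2=O(k^{-2d}\,\mathbb EQ^2)$, and the expected cost is $O(k^{\gamma-1}\mathbb EQ)$. Lemma 3 gives both claimed bounds. ∎

### 4.4 Proof of Theorem 1

*Choosing $k$.* Put $\phi_k=k^{d-1}\Phi=(k/R)^{d-1}$ and $b=2d+\lceil\log_2(12/\delta)\rceil$. For $k=d,2d,4d,\dots$, form $b$ independent averages, each of $C_1$ values of $T$ from $\mathrm{Run}(k)$. Here $C_1$ is a sufficiently large constant. Stop when at least half of the averages are at least $k^{1-d}$.

Suppose $\phi_k\le1/16$. By Markov's inequality, an average reaches the threshold with probability at most $\phi_k$. We therefore stop with probability at most $2^b\phi_k^{b/2}$. Since $\phi_k$ at least doubles at each step, these probabilities sum to at most $2\cdot2^{-b}$.

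Suppose $\phi_k\ge2$. Then $\mathbb ET^2=O(\Phi^2)$ and the threshold is at most $\Phi/2$. For large $C_1$, Chebyshev's inequality shows that an average misses the threshold with probability at most $1/16$. We therefore continue with probability at most $2^b16^{-b/2}=2^{-b}$.

Let $k_*$ be the first value with $\phi_k\ge2$. Then $k_*\le\max\{d,4R\}$, so $\phi_{k_*}=O(1)$. Except with probability $3\cdot2^{-b}\le\delta/4$, the selected $k$ satisfies $1/16<\phi_k\le\phi_{k_*}$. In that case
$$k^{1-d}=\Theta(\Phi),\qquad \mathbb ET^2=O(\Phi^2). \tag{5}$$

*Averaging.* At the selected $k$, perform $N=\lceil C_3\epsilon^{-2}\log(8/\delta)\rceil$ fresh runs. Replace every run with $T>\theta:=C_2k^{1-d}/\epsilon$ by the zero measure. Let $\tilde{\mathcal M}$ be the average of the $N$ measures.

Condition on a value of $k$ satisfying (5). Fix a function $\psi$ with values in the unit ball of a Euclidean space, and let $\zeta=\mathbf 1[T\le\theta]\,\hat{\mathcal M}[\psi]$. For sufficiently large $C_2$,
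$$\|\zeta\|\le\theta,\qquad \mathbb E\|\zeta\|^2=O(\Phi^2),\qquad \|\mathbb E\zeta-\mathcal M[\psi]\|\le\frac{\mathbb ET^2}\theta\le\frac{\epsilon\Phi}{2d}.$$

We use Pinelis's inequality in the form of [15, Lemma 2]. For a Hilbert-space-valued variable with $\|\zeta\|\le\theta$, the mean of $N$ independent copies is, with probability at least $1-\delta'$, within
$$\frac{2\theta\log(2/\delta')}N+\sqrt{\frac{2\,\mathbb E\|\zeta\|^2\log(2/\delta')}N}$$
of $\mathbb E\zeta$. Take $\delta'=\delta/4$ and $C_3$ sufficiently large. Then, except with probability $\delta/4$,
$$\|\tilde{\mathcal M}[\psi]-\mathcal M[\psi]\|\le\epsilon\Phi/d. \tag{6}$$

*Objective and gradient.* Define
$$q(L,h)=\prod_\nu\prod_{p\in h}z_{L_\nu p},\qquad \bar q(L,h)=\prod_\nu w_{L_\nu}(h).$$
The gradient of $q$ with respect to $V_p$ is zero for $p\notin h$. For $p\in h$ it equals
$$\sum_{\nu=1}^dz'_{L_\nu p}\,x^{(L_\nu)}\prod_{(\nu',p')\in([d]\times h)\setminus\{(\nu,p)\}}z_{L_{\nu'}p'}. \tag{7}$$
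Thus $|q|\le\bar q$ and $\|\nabla_Vq\|_{\mathrm F}\le d\sqrt\kappa\,\Lambda B_2\bar q$. Each entry of $\nabla_Vq$ is at most $d\Lambda B_\infty\bar q$ in absolute value. In particular, pairs with $\bar q=0$ contribute nothing.

Since $A^d\mathcal M=\bar q/(m^d|o_c|)$,
$$F_d=A^d\mathcal M[q/\bar q],\qquad \nabla_VF_d=A^d\mathcal M[\nabla_Vq/\bar q].$$
Define $\hat F$ and $\hat G$ by replacing $\mathcal M$ with $\tilde{\mathcal M}$. Apply (6) to the two integrands, and to any fixed entry of the second, after dividing each by its bound. The identity $A^d\Phi=\bar F_d$ and a union bound give the error guarantees.

*Running time.* A run with $k\le k_*$ has expected cost $O(k^\gamma)$. The value $2^jk_*$ is reached with probability at most $2^{-bj}$, and a fresh run there has expected cost $O(2^{j(\gamma+d-1)}R^\gamma)$. Since $b\ge2d$ and $\gamma\le d$, the resulting series is geometric. The expected cost of all runs is therefore $O((b+N)R^\gamma)$.

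By (7), each atom contributes $d\kappa$ scalar coefficients of input vectors. Prefix and suffix products compute them in $O(\kappa)$ time. Accumulate these coefficients in an $n\times m$ matrix and multiply it once by the data matrix. This multiplication and the forward pass take $O(mn\ell)$ time. The initial $m$ calls to Sum take $O(mn\kappa)$ time. ∎

## 5 Sampling Efficiency

A *black-box algorithm* knows $m$, $d$ and $|o_c|$, and accesses nonnegative activations $z=\bar z$ only through Sum, Draw and Eval. Each Draw returns a fresh handle whose only use is as an argument to Eval. The objective estimators of [1] fit this model, as do the other methods in Table 1. In particular, ours does: its output is $A^d$ times the total mass of $\tilde{\mathcal M}$.

**Theorem 2.** *Fix $d\ge2$. Suppose a black-box algorithm estimates $F_d$ to relative error $1/2$ with probability at least $2/3$ on every input. Then it makes $\Omega(m^{\gamma_d})$ expected calls on some input with $m$ examples. This holds even for binary activations, and even if Sum and Draw accept exponent vectors of unrestricted support.*

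We plant a cluster of examples, as in the kernel-sum lower bound of [4]. We conceal it by matching all low-order intersection sizes, a device familiar from approximate inclusion–exclusion [16].

*Proof.* Take $\kappa=1$ and $r=\lfloor d/2\rfloor$, which attains the maximum in (1). The *type* of a neuron is the set $U\subseteq[m]$ of examples on which it equals one. An instance is specified by the number of neurons of each type. A Sum or Draw call depends only on the support $I$ of its exponent vector, and counts or samples the neurons whose types contain $I$.

*The instances.* The null instance has $N_0(U)=m^{r-|U|}$ for $|U|\le r$, and no other neurons. Its unnormalized moment satisfies
$$m^r\le Q_0:=\sum_UN_0(U)|U|^d\le e\,r^dm^r.$$
Let $t=\lceil(4Q_0)^{1/d}\rceil=\Theta(m^{r/d})$ and $\sigma=t/m$. For large $m$ we have $r<t\le m$.

For a $t$-subset $C\subseteq[m]$, the planted instance has $N_C(C)=1$ and
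$$N_C(U)=N_0(U)-\binom{r-t}{r-|U|}\qquad(U\subseteq C,\ |U|\le r),$$
where the binomial coefficient has a negative upper argument. All other multiplicities are unchanged. For $|U|=j\le r$,
$$\left|\binom{r-t}{r-j}\right|=\binom{t-j-1}{r-j}\le t^{r-j}=\sigma^{r-j}N_0(U). \tag{8}$$
Hence all multiplicities are nonnegative integers.

For $I\subseteq C$ with $|I|=i\le r$, Vandermonde's identity gives
$$\sum_{U\supseteq I}\big(N_C(U)-N_0(U)\big)=1-\sum_{j=i}^r\binom{t-i}{j-i}\binom{r-t}{r-j}=1-\binom{r-i}{r-i}=0.$$
For $I\not\subseteq C$, no changed type contains $I$. Taking $I=\emptyset$ shows that both instances have the same number of neurons. Their Sum answers therefore agree unless $I\subseteq C$ and $|I|>r$.

The planted value of $F_d$ is at least $t^d/Q_0\ge4$ times the null value. The algorithm must therefore distinguish the two instances with advantage at least $1/3$.

*The coupling.* Run the algorithm on the null instance, and choose $C$ uniformly and independently of that execution. Independently *mark* each drawn handle of type $U$ with probability
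$$\max\{0,\,1-N_C(U)/N_0(U)\}.$$
This is zero unless $U\subseteq C$, and by (8) it is at most $\sigma^{r-|U|}$.

Consider a Draw with support $I$ for which the two Sum answers agree. If the handle is unmarked, give it the same type in the planted execution. If it is marked, sample its planted type proportionally to the positive part of $N_C-N_0$ on supersets of $I$. This produces the correct planted distribution. Both types of a marked handle contain $I$ and are contained in $C$.

The two executions thus receive identical answers unless the null execution contains one of the following *bad* calls:

- a Sum or Draw with $I\subseteq C$ and $|I|>r$;
- an $\mathrm{Eval}(i,h)$ with $h$ marked and $i\in C\setminus I$, where $I$ is the support used to draw $h$.

*Bounding bad calls.* Condition on the entire null execution, including the hidden types. A fixed $j$-set lies in $C$ with probability at most $\sigma^j$. Each Sum or Draw is therefore bad with probability at most $\sigma^{r+1}$.

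Consider $\mathrm{Eval}(i,h)$, where $h$ has type $U$. If $i\notin U$, the call is bad with probability at most $\sigma^{|U|+1}\sigma^{r-|U|}=\sigma^{r+1}$. If $i\in U\setminus I$, call it a *hit*. A hit is bad with probability at most $\sigma^{|U|}\sigma^{r-|U|}=\sigma^r$.

It remains to count hits. We may assume that no Eval call is repeated. Given the preceding answers in the null execution, the type of $h$ is distributed proportionally to $N_0$ among the types consistent with those answers. For a new $i\notin I$, the map $U\mapsto U\setminus\{i\}$ injects the consistent types containing $i$ into those omitting it, and multiplies $N_0$ by $m$. The conditional probability of a hit is thus at most $1/m\le\sigma$.

Let $\tau$ be the expected number of calls on the null instance. The expected number of hits is at most $\sigma\tau$, so a bad call occurs with probability at most $2\tau\sigma^{r+1}$. This probability must be at least $1/3$. Hence
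$$\tau\ge\tfrac16\,\sigma^{-(r+1)}=\Omega\big(m^{(r+1)(d-r)/d}\big)=\Omega(m^{\gamma_d}).\qquad∎$$

## 6 Conclusion

For nonnegative activations, the degree-$d$ SCA sparsity term can be estimated to constant relative error with $O(m^{\gamma_d})$ primitive calls, and this many are necessary. The same sample estimates the gradient, and after one pass over the data its cost depends only on the effective number of examples. The lower bound applies to black-box access. Whether other uses of the product structure yield a smaller exponent, while keeping the running time polynomial in $n$ and $\kappa$, remains open.

## References

[1] K. S. Narayan and P. Abbeel. Sparse combinatorial autoencoders. Manuscript.

[2] F. Nielsen. The statistical Minkowski distances: Closed-form formula for Gaussian mixture models. arXiv:1901.03732, 2019.

[3] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 1989.

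[4] A. Backurs, P. Indyk, C. Musco, and T. Wagner. Faster kernel matrix algebra via density estimation. In *ICML*, 2021. arXiv:2102.08341.

[5] A. Bhattacharyya, G. Cormode, Y. Fu, and K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

[6] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[7] A. K. Bal, S. Chakraborty, A. Ghosh, and R. Kundu. Unlocking fractional moments in Delphic set streams. arXiv:2608.13126, 2026.

[8] P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

[9] P. A. W. Lewis and G. S. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly*, 1979.

[10] E. Veach and L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In *SIGGRAPH*, 1995.

[11] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

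[12] X.-H. Chen, A. P. Dempster, and J. S. Liu. Weighted finite population sampling to maximize entropy. *Biometrika*, 1994.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[14] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[15] S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 2007.

[16] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
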